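# The Self-Correction Time of Adaptive Elliptical Slice Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive MCMC method must learn its tuning parameters from a chain that is, at first, badly tuned. Adaptive generalized elliptical slice sampling (AGESS) has been observed to succeed at this, passing from slow mixing to an efficiency independent of the dimension $P$. However, existing theory does not show that this passage occurs. We prove that it does, and that its optimal duration is $\Theta(P^2\log P)$ iterations. For well-conditioned Gaussian targets and their log-Lipschitz perturbations, with Gaussian or Student-$t$ auxiliary variables, windowed moment matching halves a bound on the relaxation time every $O(P^2)$ iterations until that bound is a constant. Conversely, under every adaptation rule based on past proposals and accept/reject decisions, the relaxation time after $N$ iterations exceeds $cPe^{-CN/P^2}$ for nearly all well-conditioned Gaussian targets. The reason is that one iteration reveals only $O(1)$ bits about the target, however many likelihood evaluations it makes. For Gaussian targets with condition number $\kappa$, a second rule needs $O(P^2\log(\kappa P))$ iterations.

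## 1 Introduction

Adaptive Markov chain Monte Carlo (MCMC) methods tune a transition kernel using the states already visited (Haario et al., 2001). Their theory offers guarantees of three kinds. Ergodicity theorems show that adaptation preserves the limiting distribution (Roberts and Rosenthal, 2007), but not that it helps. Lower bounds on convergence rates can hold under arbitrary adaptation plans (Brown and Rosenthal, 2024), but they concern subgeometric long-run behavior rather than the cost of learning. Non-asymptotic analyses of covariance estimation and preconditioning do count this cost (Kook and Zhang, 2024; Hird et al., 2026). They give upper bounds for a single pilot run, with error measured in operator norm.

Elliptical slice sampling (ESS, Murray et al., 2010) and its generalization (Nishihara et al., 2014) have unusually much to gain from adaptation. Marco and Tokdar (2026) proved that, on a Gaussian target, ESS mixes in $O(\log P)$ steps when its auxiliary distribution equals the target. When the variance is inflated by a constant factor, it needs at least order $\sqrt P/\log^2P$ steps. They proposed AGESS to learn the auxiliary distribution, proved it ergodic, and showed in simulations that it "self-corrects" from the slow regime to the fast one. How many iterations does self-correction take? A constant relative error in the covariance leaves the sampler slow, so the usual standard for a good preconditioner does not answer this question.

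We answer it with three results, stated in Section 5.

1. **Windowed moment matching** reaches a dimension-free relaxation time in $O(P^2\log P)$ iterations, on a class that includes non-differentiable and multimodal targets.
2. **No adaptation rule is faster**, even if it sees every rejected proposal. Since $O(P^2)$ independent draws would suffice, the logarithm is the price of learning from the sampler itself.
3. **Ill-conditioning costs at most a logarithm** for Gaussian targets, so the optimal time is still $\Theta(P^2\log P)$ when the condition number is polynomial in $P$.

Section 2 relates the relaxation time to the tuning error, Section 3 describes the adaptation rules, and Section 4 gives examples. Section 6 discusses related work and limitations. Proofs are in the Supplementary Materials.

## 2 Relaxation Times of the Elliptical Slice Sampler

Let the target $\mu$ have a continuous positive density on $\mathbb R^P$. For $\gamma=(m,\Sigma)$ and $\nu\in[1,\infty]$, let $\pi_\gamma$ be the multivariate $t_\nu$ density with location $m$ and scale $\Sigma$, where $\nu=\infty$ means Gaussian. Marco and Tokdar (2026) use $\nu=6$, and their Pearson type VII distributions are rescaled $t$ distributions. The transformed likelihood is $\mathcal L^*=\mu/\pi_\gamma$, and we write $\ell=\log\mathcal L^*$. In the coordinates $y=\Sigma^{-1/2}(x-m)$, one iteration is as follows.

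1. Independently draw $g\sim\mathcal N(0,I)$, $\eta\sim\mathrm{Exp}(1)$ and $s\sim(\nu+|y|^2)/\chi^2_{\nu+P}$, with $s=1$ if $\nu=\infty$. Set
$$z=\sqrt s\,g,\qquad y_\theta=y\cos\theta+z\sin\theta,\qquad S=\{\theta:\ell(y_\theta)>\ell(y)-\eta\}.$$
2. Propose $\theta$ uniformly on $(0,2\pi)$, and form the bracket $(\theta-2\pi,\theta)$.
3. While $\theta\notin S$, move the end of the bracket having the sign of $\theta$ to $\theta$, and propose a new $\theta$ uniformly in the bracket. Return $y_\theta$.

Steps 2 and 3 are the Shrinkage Algorithm. The resulting kernel $H_\gamma$ is reversible with respect to $\mu$ (Hasenpflug et al., 2025; Marco and Tokdar, 2026, Theorem 1). We measure its efficiency by the *relaxation time*
$$\tau(\gamma)=\sup_f\frac{\operatorname{Var}_\mu f}{\langle f,(I-H_\gamma)f\rangle_\mu}\ \ge\ \frac12 .$$
The average of $f$ over $n$ stationary iterations has variance at most $2\tau\operatorname{Var}_\mu(f)/n$. A bounded relaxation time therefore gives a dimension-free effective sample size per iteration for every $f\in L^2(\mu)$.

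**Assumption 1 (Compact $\mathcal Y$).** For some $\kappa\ge2$, the adaptive parameters lie in
$$\mathcal Y=\{(m,\Sigma):|m|^2\le\kappa P,\ \kappa^{-1}I\preceq\Sigma\preceq\kappa I\}.$$

**Assumption 2 (Lipschitz Perturbation).** The target is $\mu(x)\propto e^{h(x)}\mathcal N(x;m_*,\Sigma_*)$, where $(m_*,\Sigma_*)\in\mathcal Y$ and $h$ is $\Lambda$-Lipschitz.

The positive constants $c,C$ may change from line to line, and never depend on $P$ or $\nu$. They may depend on $\kappa$ and $\Lambda$, except in Theorems 2 and 3 and their proofs, where they are universal. We assume throughout that $P$ exceeds such a constant. Define the *mismatch*
$$D(\gamma)=|m-m_*|^2+\|\Sigma-\Sigma_*\|_F^2,$$
which is at most $CP$ on $\mathcal Y$.

**Proposition 1.** *Under Assumptions 1 and 2, every $\gamma\in\mathcal Y$ satisfies*
$$\tau(\gamma)\le C\{1+D(\gamma)\}.$$
*Moreover, for each constant $C_0$ there is a constant $C_1$ such that $\|H^n_\gamma(x,\cdot)-\mu\|_{TV}\le P^{-3}$ whenever $|x|^2\le C_0P$, $P\ge C_1$ and $n\ge C_1P^2$.*

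The converse uses the observation that slice sampling changes the sliced log density by order one per iteration (Neal, 2003; see also Caracciolo et al., 1994).

**Proposition 2.** *For any target and any $\gamma$ with $\ell\in L^2(\mu)$, we have $\tau(\gamma)\ge\frac12\operatorname{Var}_\mu\ell$. In particular, under Assumptions 1 and 2 with $h=0$ and $\nu=\infty$, we have $\tau(\gamma)\asymp1+D(\gamma)$.*

## 3 The Windowed Adaptive Sampler

By Proposition 1, $n$ iterations yield at least order $n/(1+D)$ effective samples. These estimate the target moments with squared error $O(P^2(1+D)/n)$. A window whose length is a large multiple of $P^2$ should therefore halve the mismatch. Each window faces a finer estimation problem than the last, but has a proportionally faster chain.

> **Algorithm 1: Windowed AGESS**
>
> **Input:** a state $x_0$ with $|x_0|^2\le\kappa P$, a parameter $\gamma_0\in\mathcal Y$, and a half-length $n$.
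>
> For $j=1,2,\dots$:
> 1. Continue the chain for $2n$ iterations of $H_{\gamma_{j-1}}$.
> 2. Compute the empirical mean and covariance of the last $n$ states.
> 3. Let $\gamma_j$ be their Euclidean projection onto $\mathcal Y$, obtained by shrinking the mean and clipping the eigenvalues.

The analysis also allows unequal windows, each at least this long. Over $O(P^2\log P)$ iterations they can be aligned with the update times of Marco and Tokdar (2026), whose gaps are $o(P^2)$ on that horizon. Algorithm 1 is then one choice of their routines `Update_Mean` and `Update_Scale`.

Our lower bound covers every such choice. An *adaptation rule* selects the initial state and, before each iteration, any $m\in\mathbb R^P$, $\Sigma\succ0$ and $\nu\in[1,\infty]$. It may use independent randomness and all earlier states, auxiliary variables $(g,\eta,s)$, proposals and accept/reject decisions. It has no other access to the target. In particular, it does not read numerical values of the likelihood.

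## 4 Illustrative Examples

**A diffuse Gaussian prior.** Take $\mu=\mathcal N(0,I)$ and $\pi_\gamma=\mathcal N(0,(1+\alpha)I)$, the slow example of Marco and Tokdar (2026). Proposition 2 gives $\tau\ge P\alpha^2/\{4(1+\alpha)^2\}$. For fixed $\alpha$, Proposition 1 shows that the order $P$ is exact.

**The volcano distribution and mixtures.** The density proportional to $e^{|x|-|x|^2/2}$ satisfies Assumption 2 with $\Lambda=1$. Proposition 1 thus confirms the dimension-free efficiency observed for it by Natarovskii et al. (2021). Assumption 2 also covers every mixture of distributions $\mathcal N(m_k,I)$ with $|m_k|\le\Lambda$.

**Targets with no fast regime.** Some closeness to a Gaussian is needed. Let $\nu=\infty$ and $\mu=f^{\otimes P}$, where $f$ is not Gaussian and $x^2,\log f\in L^2(f)$. Each $E(\ell\mid x_i)$ is $\log f(x_i)$ plus a quadratic. Hence $\operatorname{Var}\ell\ge\sum_i\operatorname{Var}E(\ell\mid x_i)\ge c_fP$, and no choice of $\gamma$ gives $\tau=o(P)$.

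## 5 Self-Correction of AGESS

**Theorem 1 (Self-Correction).** *Under Assumptions 1 and 2, there is a constant $C_2$ such that Algorithm 1 with $n\ge C_2P^2$ satisfies*
$$E\,\tau(\gamma_j)\le C(1+2^{-j}P),\qquad 0\le j\le P^2 .$$

With $n=\lceil C_2P^2\rceil$, the bound after $N$ iterations is $C(1+Pe^{-cN/P^2})$. Adaptation can stop after $\lceil\log_2P\rceil$ windows. The next theorem shows that this exponential curve is optimal up to constants.

**Theorem 2 (No Faster Rule).** *Let $\mu=\mathcal N(0,\Omega^{-1})$, where $\Omega$ is uniform on $\mathcal K=\{\frac12I\preceq\Omega\preceq\frac32I\}$. For any adaptation rule, let $\tau_N$ be the relaxation time of the kernel it selects after $N$ iterations. With probability at least $1-4e^{-P^2}$ over the target and the run,*
$$\tau_N\ge cP\exp(-CN/P^2)\qquad\text{for all }N\ge0 .$$

Reaching a bounded relaxation time requires order $P^2\log P$ bits about $\Omega$. Counting one bit per decision, as in comparison-based optimization (Teytaud and Gelly, 2006), bounds only the number of likelihood evaluations, and an iteration can make many. We show that the logarithm of the accepted angle lies close to one of at most 46 predictable values. A whole iteration therefore carries $O(1)$ bits.

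The constants in Theorem 1 depend on $\kappa$. For Gaussian targets, a rule that learns from the accept/reject decisions makes this dependence logarithmic.

**Theorem 3 (Ill-Conditioned Targets).** *For each $\kappa\ge2$ there is an adaptation rule, with $\nu=\infty$, having the following property. Let $\mu=\mathcal N(m_*,\Sigma_*)$ with $(m_*,\Sigma_*)\in\mathcal Y$, and let $N\ge CP^2\log(\kappa P)$. Then the kernel used at a uniformly chosen one of the first $N$ iterations has $\tau\le C$ with probability at least $0.9$.*

The targets of Theorem 2 belong to this class. For $2\le\kappa\le P^{O(1)}$, the minimax number of iterations needed to reach a dimension-free relaxation time is therefore $\Theta(P^2\log P)$.

## 6 Discussion

The closest analysis of adaptation is that of Hird et al. (2026). They bound the cost of one learning stage for Wasserstein-contractive kernels, and note that stages could be repeated, as in the warm-up of Stan (Carpenter et al., 2017). Schär et al. (2024) tune slice samplers by learned affine maps. Our contribution is to determine the optimal rate of improvement over all rules, and to show that windows attain it. For fixed kernels, Rudolf and Schär (2026) prove dimension-free gaps for Gibbsian polar slice sampling on rotationally invariant targets. The feature of Proposition 1 that matters here is its linear dependence on the mismatch.

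Our results have three limitations. First, Theorem 1 does not cover the running averages used in the experiments of Marco and Tokdar (2026). Theorem 2 covers those averages, but not the coordinatewise sweeps that their implementation adds. Second, the rule of Theorem 3 computes centroids in dimension of order $P^2$ and is not a practical proposal. We have not shown that its bound is sharp for superpolynomial $\kappa$. Third, Theorem 2 concerns unstructured covariances and rules that do not read likelihood values. A Gaussian target can be identified by interpolating $O(P^2)$ values of its log density.

# Supplementary Materials

## S1 Review of Tools and Notation

Under Assumptions 1 and 2, the target in the $y$ coordinates is
$$\mu(y)\propto\exp\{h(y)-\tfrac12(y-y_*)^\top A(y-y_*)\},$$
where $h$ is now $C$-Lipschitz and $cI\preceq A\preceq CI$. Put $M=A-I$ and $a=Ay_*$. Then $\|M\|_F^2+|y_*|^2+|a|^2\le CD$. Define
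$$\rho(y)^2=\frac{\nu+|y|^2}{\nu+P},\qquad F(q)=\frac{\nu+P}2\log\Big(1+\frac q\nu\Big),\qquad Q(y)=a^\top y-\tfrac12y^\top My,$$
with $\rho=1$ and $F(q)=q/2$ if $\nu=\infty$. Note that $\rho(y)\ge\min\{1,|y|/\sqrt P\}$, that $\rho^2\ge1/(1+P)$, and that $s/\rho^2\sim(\nu+P)/\chi^2_{\nu+P}$. Up to additive constants,
$$\ell(y)=\log\mu(y)+F(|y|^2)=h(y)+Q(y)+\{F(|y|^2)-|y|^2/2\}.$$
Direct expansion gives
$$Q(y_\theta)-Q(y)=\sin\theta\,z^\top(a-\cos\theta\,My)-\tfrac12\sin^2\theta\,(z^\top Mz-y^\top My)-(1-\cos\theta)a^\top y,\tag{1}$$
$$|y_\theta|^2-|y|^2=2\sin\theta\cos\theta\,z^\top y+\sin^2\theta\,(|z|^2-|y|^2).\tag{2}$$

We write $H=H_\gamma$ and $\mathcal E(f)=\|f\|^2-\|Hf\|^2$, with norms in $L^2(\mu)$. This is the Dirichlet form of $H^2$, and $\mathcal E(f)\le2\langle f,(I-H)f\rangle$.

**Property 1 (Isoperimetry).** If $V$ is $\alpha$-strongly convex and $h$ is $L$-Lipschitz, the density proportional to $e^{h-V}$ is the image of $\mathcal N(0,I)$ under a map whose Lipschitz constant depends only on $\alpha$ and $L$ (Brigati and Pedrotti, 2024, Theorem 1.4). Gaussian isoperimetry then gives the following. If $\mu(U)\le e^{-p}\le1/2$ and $0<\delta\le1$, the open $\delta$-neighborhood of $U$ has mass at least $(1+c\delta\sqrt p)\mu(U)$.

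**Property 2 (Tails).** Let $\mu_0$ be the Gaussian obtained by setting $h=0$. Cauchy–Schwarz and Gaussian concentration of $h$ give $\mu(B)\le C\mu_0(B)^{1/2}$ for every set $B$. By the Hanson–Wright inequality, a quadratic polynomial $f$ with $\|\nabla^2f\|_{op}\le C$ therefore satisfies
$$|f-E_{\mu_0}f|\le C\{(r\operatorname{Var}_{\mu_0}f)^{1/2}+r\}$$
outside a set of $\mu$-mass $Ce^{-r}$.

**Property 3 (Cheeger's Inequality; Lawler and Sokal, 1988).** Suppose $\mathcal E(1_B)\ge\phi\mu(B)$ whenever $\mu(B)\le v$. Then $\mathcal E(f)\ge\phi^2\|f\|^2/2$ for every $f\ge0$ with $\mu(f>0)\le v$. If $v=1/2$, then $\mathcal E(f)\ge\phi^2\operatorname{Var}_\mu(f)/2$ for all $f$.

**Property 4 (Log-Concavity; Lovász and Vempala, 2007).** A nonconstant affine function $\xi$ of a log-concave random vector has density at most $1/\operatorname{sd}(\xi)$, and $\operatorname{pr}(\xi\le E\xi)\ge1/e$.

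With $\sigma^2=E\xi^2$, it follows that $\operatorname{pr}(|\xi|\le\epsilon\sigma)\le C\sqrt\epsilon$. To see this, use the density bound if $\operatorname{sd}(\xi)\ge\sqrt\epsilon\sigma$, and Chebyshev's inequality otherwise. Together with Markov's inequality, this gives
$$\operatorname{pr}\{|\log(|\xi|/\sigma)|>v\}\le Ce^{-v/2}.\tag{3}$$

## S2 Properties of the Shrinkage Algorithm

Let $z_\theta=z\cos\theta-y\sin\theta$, and let $u=\mathcal L^*(y)e^{-\eta}$ be the slice height.

**Lemma 1 (Arcs).** *Let $y\sim\mu$, and let $\vartheta\in[0,1]$ be a function of $s$.*

*(a) For every $J\ge0$, $\ E[J(s,y_\vartheta,z_\vartheta,u);\vartheta\in S]\le EJ(s,y,z,u)$.*

*(b) For every $f\in L^2(\mu)$, $\ E[\{f(y)-f(y_\vartheta)\}^2;[0,\vartheta]\subset S]\le4\mathcal E(f)$.*

*Proof.* The law of $(s,y,z,u)$ has density $1\{0<u<\mathcal L^*(y)\}$ with respect to
$$p(ds)\,\mathcal N(dy;0,sI)\,\mathcal N(dz;0,sI)\,du,$$
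where $p$ is the mixing law of the $t_\nu$ distribution. This base measure is preserved by $(y,z)\mapsto(y_\vartheta,z_\vartheta)$. The event $\vartheta\in S$ is $u<\mathcal L^*(y_\vartheta)$. Dropping the constraint $u<\mathcal L^*(y)$ and changing variables proves (a).

For (b), view angles on the circle. Each proposal is uniform on the connected component, containing the starting angle, of the circle with the rejected angles removed. If $[0,\vartheta]\subset S$, no rejected angle separates $0$ from $\vartheta$. The output $y'$ then has the same law from $(y,z,u)$ as from $(y_\vartheta,z_\vartheta,u)$. Put $J(y,z,u)=E[\{f(y)-Hf(y')\}^2\mid y,z,u]$. On this event,
$$\{f(y)-f(y_\vartheta)\}^2\le2J(y,z,u)+2J(y_\vartheta,z_\vartheta,u).$$
Reversibility gives $EJ=\mathcal E(f)$, and (a) completes the proof. ∎

**Lemma 2 (Angles).** *Fix the slice $S$, and let $\Theta\in(-2\pi,2\pi)$ be the accepted angle.*

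*(a) If $[0,\vartheta]\subset S$ with $0<\vartheta\le1$, then $\Theta$ modulo $2\pi$ has density at most $1/\vartheta$.*

*(b) The angles $\theta_1,\theta_2,\dots$ that would be proposed if all were rejected satisfy $E\sum_k\varphi(\theta_k)\le\int\varphi(\theta)\,d\theta/|\theta|$ for every $\varphi\ge0$.*

*(c) Let $\mathcal Z\subset[-2\pi,2\pi]\setminus\{0\}$ be a finite set containing $\pm2\pi$ and every boundary point of $S$ between them. Then*
$$\operatorname{pr}\Big\{\min_{\beta\in\mathcal Z}\big|\log|\Theta/\beta|\big|>v\Big\}\le|\mathcal Z|e^{-v}.$$

*Proof.* Each proposal is uniform on a set containing $[0,\vartheta]$, and is accepted if it falls in that arc. The density of $\Theta$ is therefore constant on the arc and no larger elsewhere. This proves (a).

Generate the proposals from independent uniform points $\phi_i\in(0,2\pi)$. A new running minimum proposes $\phi_i$. After the first point, a new running maximum proposes $\phi_i-2\pi$. All other points are skipped. The running minima have intensity $\sum_{i\ge1}(1-\theta/2\pi)^{i-1}/(2\pi)=1/\theta$, and the maxima are symmetric. This proves (b).

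If $\Theta>0$, let $\beta$ be the least element of $\mathcal Z$ above it. Since $[\Theta,\beta)\subset S$, the angle $\Theta$ is the first $\phi_i$ below $\beta$. For each fixed $\beta$, that first point is uniform on $(0,\beta)$. The case $\Theta<0$ is symmetric, because the lower end of the bracket is always a rejected angle modulo $2\pi$. A union bound over $\mathcal Z$ proves (c). ∎

## S3 Proofs of the Propositions and Theorems

### S3.1 Proposition 1

We combine overlap of nearby moves with isoperimetry, following Lovász and Simonovits (1993) and Andrieu et al. (2024). For $r\ge1+D$, define
$$\vartheta=\varepsilon\min\{(r\wedge P)^{-1/2},(rs)^{-1/2}\}.$$

**Lemma 3.** *There are constants $c_1,\varepsilon\in(0,1)$ such that, for each $r\ge1+D$, some set $G$ with $\mu(G^c)\le Ce^{-r}$ satisfies*
$$\operatorname{pr}([0,\vartheta]\subset S\mid y)\ge0.9\qquad(y\in G).$$
*If $r\le c_1P$, then also $|y|^2\ge P/2$ on $G$.*

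*Proof.* **Case $r\le c_1P$.** Under $\mu_0$, the polynomial $|y|^2-P$ has mean $O(\sqrt{PD})$ and variance $O(P)$. The polynomials $|My|^2$, $y^\top My-\operatorname{tr}M$ and $a^\top y$ have means and variances $O(D)$. By Property 2, on a set $G_0$ with $\mu(G_0^c)\le Ce^{-r}$, the first is $O(\sqrt{Pr})$ and the other three are $O(r)$.

Fix $y\in G_0$. By Chebyshev's inequality, with probability at least $0.98$,
$$|s-1|\le C\sqrt{r/P},\qquad \big||g|^2-P\big|+|g^\top y|\le C\sqrt P,$$
$$|g^\top a|+|g^\top My|+|g^\top Mg-\operatorname{tr}M|\le C\sqrt r.$$
Work on this event, and let $0\le\theta\le\vartheta$. Since $|\operatorname{tr}M|\le C\sqrt{Pr}$, we have $z^\top Mz-y^\top My=O(r)$. Thus (1) is $O(\varepsilon)$, and (2) is $O(\varepsilon\sqrt{P/r})$. For small $c_1$, every $q$ between $|y|^2$ and $|y_\theta|^2$ is at least $P/2$, and
$$|F'(q)-\tfrac12|=\frac{|P-q|}{2(\nu+q)}\le C\sqrt{r/P}.$$
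Hence $\ell-h$ changes by $O(\varepsilon)$ along the arc.

To control $h$, put $W=\int_0^\vartheta|\frac d{dt}h(y_t)|\,1\{t\in S\}\,dt$. For almost every $t$, the derivative is bounded by the upper absolute directional derivative of $h$ at $y_t$ along $z_t$. At $(y,z)$, that quantity equals $|\nabla h(y)^\top z|$ almost surely. Substitute $t=v\vartheta$, and apply Minkowski's inequality and Lemma 1(a). With $y\sim\mu$, this gives
$$\|W\|_{L^r}\le\|\vartheta\sqrt s\,\nabla h(y)^\top g\|_{L^r}\le C\varepsilon .$$
So $\operatorname{pr}(W>eC\varepsilon)\le e^{-r}$. Let $G$ consist of the $y\in G_0$ at which this event has conditional probability at most $0.01$. Then $\mu(G^c)\le Ce^{-r}$.

If the arc leaves $S$, then $\ell$ has fallen by exactly $\eta$ at the first exit, while $h$ has changed by at most $W$. For $y\in G$, this has probability at most $0.03+C\varepsilon$.

**Case $r>c_1P$.** Take $G=\{|y|^2\le Cr\}$, which has the required mass by Property 2. Put $L=\sqrt P+|y|\le C\sqrt r$. With probability at least $0.98$,
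$$\tfrac12\le s/\rho^2\le2,\qquad|g|\le2\sqrt P,\qquad|g^\top y|\le C|y|,\qquad|g^\top A(y-y_*)|\le CL .$$
By definition, $\sqrt s\,\vartheta L\le C\varepsilon$. We also have $\vartheta L\le C\varepsilon$. This follows from the definition if $|y|^2\le P$, and from $s\ge1/2$ otherwise.

Consequently $w=y_\theta-y=z\sin\theta-(1-\cos\theta)y$ satisfies $|w|+|w^\top A(y-y_*)|\le C\varepsilon$ on the arc. Thus $\log\mu$ changes by $O(\varepsilon)$. Since $|y|\le\rho L$, expression (2) is $O(\varepsilon\rho^2)$. Since $\nu+|y|^2=(\nu+P)\rho^2$, the term $F(|y|^2)$ also changes by $O(\varepsilon)$. The failure probability is at most $0.02+C\varepsilon$. Taking $\varepsilon$ small completes both cases. ∎

**Lemma 4 (Conductance).** *If $\mu(B)=e^{-p}\le1/2$, then $\mathcal E(1_B)\ge c\sqrt{p/(D+p)}\,\mu(B)$.*

*Proof.* Apply Lemma 3 with $r=K(D+p)$. The constant $K\ge2$ is chosen last, and the constants before that choice do not depend on it. For a small constant $\varepsilon'$, set
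$$\delta(y)=\begin{cases}\varepsilon'r^{-1/2},&r\le c_1P,\\ \varepsilon'\min\{|y|/P,\ r^{-1/2}\},&r>c_1P.\end{cases}$$

**Overlap.** Let $y\in G$ and $|y'-y|<\delta(y)$. We claim that the laws of $y_\vartheta$ and $y'_\vartheta$ are within $1/2$ in total variation. Since $\delta(y)\le2\varepsilon'\rho(y)$, we have $|\rho(y')/\rho(y)-1|\le2\varepsilon'/\sqrt{\nu+P}$. The two gamma laws of $1/s$ therefore have Kullback–Leibler divergence $O(\varepsilon'^2)$.

Given a common $s$, the moves are Gaussian with covariance $s\sin^2\vartheta\,I$, and their means are within $\delta(y)$. With probability at least $0.99$ we have $s\ge\rho(y)^2/2$, and then $\sqrt s\sin\vartheta\ge c\,\delta(y)/\varepsilon'$. The total variation distance is thus at most $0.01+C\varepsilon'$, which proves the claim.

**Enlargement.** Let $\mu(U)\le e^{-p}$, and let $U^+$ be the union of the open balls of radius $\delta(y)$ about the points $y\in U$. We claim that
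$$\mu(U^+)\ge(1+c\sqrt{p/r})\,\mu(U).\tag{4}$$
For $r\le c_1P$, this is Property 1. Otherwise, put $R=c_2P/\sqrt r$ and $t=\varepsilon'/(2P)$, with $c_2$ small. Some spherical shell of width $2tR$ within $\{R/2\le|y|\le R\}$ contains at most a fraction $8t$ of the mass of $U$. Let $U_1$ and $U_2$ be the parts of $U$ on its inner and outer sides.

The dilation $(1+t)U_1$ and the $tR$-neighborhood of $U_2$ are disjoint, and lie in $U^+$ up to a null set. On $\{|y|\le2R\}$, the function $\log\mu$ is $C\sqrt P$-Lipschitz. For small $c_2$, therefore,
$$\mu\{(1+t)U_1\}\ge(1+t)^Pe^{-CtR\sqrt P}\mu(U_1)\ge(1+c)\mu(U_1).$$
By Property 1, the neighborhood of $U_2$ has mass at least $(1+c\sqrt{p/r})\mu(U_2)$. The discarded fraction is $O(1/P)$, whereas $\sqrt{p/r}\ge c/\sqrt{KP}$. This proves (4) for large $P$.

**Conclusion.** Let
$$\psi(y)=\operatorname{pr}\{1_B(y_\vartheta)\ne1_B(y),\ [0,\vartheta]\subset S\mid y\},\qquad G'=G\cap\{\psi<0.1\}.$$
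Lemma 1(b) gives $\mu(G'^c)\le Ce^{-r}+40\,\mathcal E(1_B)$. From a point of $G'$, the move $y_\vartheta$ stays on the same side of $B$ with probability at least $0.8$. By the overlap claim, $U=B\cap G'$ therefore satisfies $U^+\setminus U\subset G'^c$. Also $B\setminus U\subset G'^c$. With (4), these inclusions give
$$c\sqrt{p/r}\,\mu(B)\le\mu(G'^c)\le Ce^{-r/2}\mu(B)+40\,\mathcal E(1_B).$$
Since $r\ge K\log2$, a large $K$ absorbs the exponential term. ∎

*Proof of Proposition 1.* Lemma 4 and Property 3 give
$$\mathcal E(f)\ge c\operatorname{Var}_\mu(f)/(1+D),\tag{5}$$
which proves the first assertion.

For the second, start at a point with $|y|^2\le CP$. Outside an event of probability $CP^{-4}$, we have $|g|^2\le2P$, $c/P\le s\le C$ and $\eta\ge P^{-4}$. The ellipse then lies in a ball of radius $C\sqrt P$, on which $|\nabla\ell|\le CP^{3/2}$ and $\mu\ge e^{-CP}$. In particular, $[0,P^{-7}]\subset S$.

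By Lemma 2(a), the accepted angle has conditional density at most $P^7$. Discarding $|\sin\Theta|\le P^{-11}$ loses a further probability $CP^{-4}$. The remaining part of $H(y,\cdot)$ is dominated by $2\pi P^7$ times a mixture of Gaussians with covariances at least $cP^{-23}I$. Hence $H(y,\cdot)$ is within $CP^{-4}$ in total variation of a probability law $f_0\mu$ with $f_0\le P^{CP}$.

Put $f_k=H^kf_0$. We use the truncation argument of Goel et al. (2006). Suppose $\lambda=\|f_k\|^2/4\ge e^P$. Then $(f_k-\lambda)_+$ is supported on a set of mass at most $e^{-P}$, and its squared norm is at least $\|f_k\|^2-2\lambda=\|f_k\|^2/2$. Such sets have conductance at least $c$ by Lemma 4. Property 3 gives
$$\|f_k\|^2-\|f_{k+1}\|^2=\mathcal E(f_k)\ge\mathcal E\{(f_k-\lambda)_+\}\ge c\|f_k\|^2 .$$
So $\|f_k\|^2\le4e^P$ after $CP\log P$ iterations. By (5), each further iteration multiplies $\operatorname{Var}_\mu f_k$ by at most $1-c/P$. After $CP^2$ more iterations, this variance is below $e^{-P}$, which completes the proof. ∎

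### S3.2 Proposition 2

*Proof.* A stationary transition from $x$ to $x'$ satisfies $\ell(x)-\ell(x')<\eta$. By reversibility,
$$\langle\ell,(I-H)\ell\rangle=E\{\ell(x)-\ell(x')\}_+^2\le E\eta^2=2.$$
If $h=0$ and $\nu=\infty$, then
$$\operatorname{Var}_\mu\ell=\tfrac12\|\Sigma_*^{1/2}\Sigma^{-1}\Sigma_*^{1/2}-I\|_F^2+|\Sigma_*^{1/2}\Sigma^{-1}(m-m_*)|^2\ge cD.$$
Combine this with $\tau\ge1/2$ and Proposition 1. ∎

### S3.3 Theorem 1

*Proof.* Let $X\sim\mu$ have mean $\bar m$ and covariance $\bar\Sigma$. Property 2 gives $\|\bar\Sigma\|_{op}\le C$ and $E|X-\bar m|^4\le CP^2$. Integration by parts gives
$$\bar m-m_*=\Sigma_*E\nabla h(X),\qquad\bar\Sigma-\Sigma_*=\Sigma_*E[\nabla h(X)(X-\bar m)^\top].$$
Row $i$ of the last expectation has squared norm at most $\|\bar\Sigma\|_{op}E(\partial_ih)^2$. Thus $D(\bar m,\bar\Sigma)\le C$.

Consider $n$ stationary states $X_i$ of $H_\gamma$. Let $v=n^{-1}\sum_i(X_i-\bar m)$ and $T=n^{-1}\sum_i(X_i-\bar m)(X_i-\bar m)^\top$. The empirical moments are $\hat\gamma=(\bar m+v,\ T-vv^\top)$. Applying the variance bound for averages to each entry gives
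$$E|v|^2\le C\tau P/n,\qquad E\|T-\bar\Sigma\|_F^2\le C\tau P^2/n .$$
The function $\varphi(v)=|v|^2(|v|^2-CP)_+$ is convex. For large $C$, Jensen's inequality and Property 2 give $E\varphi(v)\le E\varphi(X-\bar m)\le1$. Hence $E|v|^4\le CP\,E|v|^2+1$. By Proposition 1,
$$ED(\hat\gamma)\le C+CP^2\{1+D(\gamma)\}/n .$$
Projection onto the convex set $\mathcal Y$ cannot increase $D$.

Choose $C_0\ge\kappa$ with $\mu(|x|^2>C_0P)\le P^{-3}$. Condition on the past at the start of a window. If the state satisfies $|x|^2\le C_0P$, Proposition 1 couples the retained half of the window to a stationary run, with failure probability at most $P^{-3}$. By induction, the state after $j$ windows violates this bound with probability at most $2jP^{-3}$. Since $D\le CP$ on $\mathcal Y$,
$$ED(\gamma_j)\le C+CP^2\{1+ED(\gamma_{j-1})\}/n+CjP^{-2}.$$
For large $C_2$ and $j\le P^2$, this is at most $C+\frac12ED(\gamma_{j-1})$. Iterate and apply Proposition 1. ∎

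### S3.4 Theorem 2

Draw all random inputs independently of $\Omega$, including each iteration's full sequence $\theta_1,\theta_2,\dots$ from Lemma 2. Let $k_n$ be the index of the proposal accepted at iteration $n$. Let $\mathcal F_n$ be generated by the rule's randomness, the inputs of the first $n$ iterations, and $k_1,\dots,k_n$. It determines everything the rule has seen.

Each accept/reject decision is an affine inequality in $\Omega$. Given $\mathcal F_n$, the matrix $\Omega$ is therefore uniform on a convex subset of $\mathcal K$. Let $V_n$ be the fraction of the volume of $\mathcal K$ that this subset occupies.

**Lemma 5 (Information per Iteration).** *There is a universal $\epsilon>0$ such that $E[(V_{n-1}/V_n)^\epsilon\mid\mathcal F_{n-1}]\le C$.*

*Proof.* Condition on $\mathcal F_{n-1}$ throughout, and write $x_\theta=m+\Sigma^{1/2}y_\theta$. The slice is $\{\lambda>0\}$, where
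$$\lambda(\theta)=\eta-\tfrac12(x_\theta^\top\Omega x_\theta-x^\top\Omega x)+F(|y_\theta|^2)-F(|y|^2).$$
Put $w(\theta)=\rho(y_\theta)^2/\rho(y)^2$. Since $2F'(|y_\theta|^2)=\rho(y_\theta)^{-2}$, the product $w\lambda'$ is a trigonometric polynomial of degree at most four, with coefficients affine in $\Omega$. By Rolle's theorem and $\lambda(0)>0$, the function $\lambda$ has at most eight zeros per period. Let $\mathcal Z$ consist of $\pm2\pi$ and the zeros between them, so that $|\mathcal Z|\le18$.

**Locating the zeros.** Let $\zeta=|z|/\sqrt{\nu+|y|^2}$, with $\zeta=0$ if $\nu=\infty$. Then $E\zeta^2=P/(\nu+P-2)\le2$. Since $|y_\theta-y|\le|\theta|(|y|+|z|)$, we have $1/4\le w\le4$ for $|\theta|\le\theta_0:=1/(2+2\zeta)$.

In the variable $t=\tan(\theta/2)$, the derivative of $\lambda$ is a polynomial of degree at most eight divided by $w(1+t^2)^5$. Integrating gives, for $|\theta|\le\theta_0$,
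$$\lambda=\sum_{j=0}^9a_j\psi_j(t),\qquad c|t|^j\le|\psi_j(t)|\le C|t|^j .$$
Here $a_0=\eta$, $\psi_0=1$, and $\psi_j(t)=\int_0^tv^{j-1}w^{-1}(1+v^2)^{-5}dv$ for $j\ge1$. Each $a_j$ is affine in $\Omega$, with coefficients determined by $(g,\eta,s)$.

At a zero $\beta$ with $|\beta|\le\theta_0$, the two largest terms are nonzero and within a factor nine of each other in absolute value. Thus, for some $i<j$,
$$\Big|\log|\beta|-\frac{\log|a_i/a_j|}{j-i}\Big|\le C.$$
Let $\sigma_j^2=E(a_j^2\mid g,\eta,s)$, and ignore indices with $\sigma_j=0$. Let $\mathcal C$ consist of $0$ and the numbers $\log(\sigma_i/\sigma_j)/(j-i)$. This set has at most 46 elements and is determined by $(g,\eta,s)$. Put $\Delta(\theta)=\operatorname{dist}(\log|\theta|,\mathcal C)$. Every $\beta\in\mathcal Z$, whether or not $|\beta|\le\theta_0$, satisfies
$$\Delta(\beta)\le C+\log(1+\zeta)+2\max_j\big|\log(|a_j|/\sigma_j)\big|.$$
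Given $(g,\eta,s)$, the law of $\Omega$ is log-concave, so (3) applies to each $a_j$. Together with $E\zeta^2\le2$ and Lemma 2(c), this shows that $\Delta(\Theta)$ has a universal exponential tail. Choose $\epsilon\le1/2$ such that $Ee^{2\epsilon\Delta(\Theta)}\le C$.

**Counting the outcomes.** Let $p_k$ be the probability that $k_n=k$, given all inputs of iteration $n$. Then $V_n/V_{n-1}=p_{k_n}$. By Lemma 2(b),
$$E\frac{e^{-\Delta(\Theta)}}{p_{k_n}}\le E\sum_ke^{-\Delta(\theta_k)}\le4\cdot46 .$$
The Cauchy–Schwarz and Jensen inequalities now give
$$Ep_{k_n}^{-\epsilon}\le\Big(E\frac{e^{-\Delta(\Theta)}}{p_{k_n}}\Big)^{\epsilon}\big(Ee^{2\epsilon\Delta(\Theta)}\big)^{1/2}\le C.\qquad∎$$

**Lemma 6 (Targets Served by One Parameter).** *Fix any $m$, $\Sigma$, $\nu$ and $T\ge1/2$. The matrices $\Omega\in\mathcal K$ for which $\tau\le T$ occupy at most a fraction $(CT/P)^{P^2/16}$ of $\mathcal K$.*

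*Proof.* We may assume $T\le cP$. Projection onto Hermite polynomials of degree two gives
$$\operatorname{Var}_\mu\ell\ge\tfrac12\|\Omega^{-1/2}(E_\mu\nabla_x^2\ell)\Omega^{-1/2}\|_F^2.$$
By Proposition 2, $\tau\le T$ therefore implies $\|E_\mu\nabla_x^2\ell\|_F^2\le CT$. Differentiation gives
$$E_\mu\nabla_x^2\ell=-\Omega+B^{1/2}(I-2W)B^{1/2},$$
where $\alpha=E\rho^{-2}$, $B=\alpha\Sigma^{-1}$, and $W=\alpha^{-1}E[\rho^{-2}yy^\top/(\nu+|y|^2)]$. Note that $W\succeq0$ and $\operatorname{tr}W\le1$.

Use a fixed eigenbasis of $\Sigma$, ordered so that the diagonal entries $b_i$ of $B$ increase. Let $l=\lceil P/2\rceil$. At most four entries $W_{ii}$ exceed $1/4$. If $b_l\ge6$, at least $P/2-4$ diagonal entries of $E_\mu\nabla_x^2\ell$ exceed one, which contradicts $T\le cP$. Thus $b_l<6$, and the leading $l\times l$ blocks satisfy
$$\|\Omega_{[l]}-\alpha(\Sigma^{-1})_{[l]}\|_F\le C\sqrt T+12\le C\sqrt T .$$

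Consider the symmetric matrices supported on this block and orthogonal to $(\Sigma^{-1})_{[l]}$. They form a subspace that does not depend on $\Omega$, of dimension $d_1=l(l+1)/2-1\ge P^2/8$. The projection of $\Omega$ onto it has norm at most $C\sqrt T$.

Let $d=P(P+1)/2$, and let $v_d(R)$ be the volume of a $d$-dimensional ball of radius $R$. The set in question lies in the product of a $d_1$-dimensional ball of radius $C\sqrt T$ and a $(d-d_1)$-dimensional ball of radius $\sqrt P$. Its volume is at most $(CT/P)^{d_1/2}v_d(\sqrt{2P})$.

A symmetric matrix drawn uniformly from the Frobenius unit sphere has expected operator norm at most $C/\sqrt P$, by the standard bound for Gaussian matrices. Markov's inequality gives $\operatorname{vol}\mathcal K\ge\frac12v_d(c\sqrt P)$. Divide the two bounds and use $d\le8d_1$. ∎

*Proof of Theorem 2.* Lemma 5 gives $EV_N^{-\epsilon}\le C^N$. For $v=e^{-C'(N+P^2)}$ with $C'$ large, it follows that $\operatorname{pr}(V_N\le v)\le e^{-N-P^2}$. The parameters selected after $N$ iterations are $\mathcal F_N$-measurable. By Lemma 6,
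$$\operatorname{pr}(\tau_N\le T)\le e^{-N-P^2}+v^{-1}(CT/P)^{P^2/16}.$$
This also holds for $T<1/2$, when the event is empty. Take $T=cPe^{-C''N/P^2}$, with $c$ small and $C''$ large. The right side is then at most $2e^{-N-P^2}$. Summing over $N\ge0$ completes the proof. ∎

### S3.5 Theorem 3

The rule combines the center-of-gravity method (Levin, 1965) with multiplicative weights (Littlestone and Warmuth, 1994).

*Proof.* **The rule.** For $\omega=(\Omega,v)$, let $q_\omega(x)=v^\top x-\frac12x^\top\Omega x$. The true parameter $\omega_*=(\Sigma_*^{-1},\Sigma_*^{-1}m_*)$ lies in the convex body
$$\mathcal W=\{(\Omega,v):\kappa^{-1}I\preceq\Omega\preceq\kappa I,\ |v|^2\le\kappa^3P\}.$$
Start at any state with $|x_0|^2\le\kappa P$, and let $w_0$ be the uniform density on $\mathcal W$. At iteration $n$, let $\omega_n$ be the centroid of $w_{n-1}$, and use $\pi_\gamma\propto\exp q_{\omega_n}$.

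Let $x$ be the current state and $x'$ the first proposal. Let $\sigma_n=1$ if this proposal is accepted, and $\sigma_n=-1$ otherwise. For small universal constants $\varepsilon,t<0.1$, set
$$\xi_n(\omega)=q_{\omega-\omega_n}(x')-q_{\omega-\omega_n}(x),\qquad w_n=w_{n-1}\exp\big[t\,1\{\eta_n\le\varepsilon\}\min\{10\sigma_n\xi_n,1\}\big].$$
Each $w_n$ is log-concave. The function $\xi_n$ is affine and has mean zero under the normalized $w_{n-1}$.

**The total weight grows slowly.** Every centered log-concave variable $\xi$ satisfies $Ee^{t\min\{\xi,1\}}\le1+10^4t^2$. If $\operatorname{sd}(\xi)\le100$, this follows from $e^u\le1+u+u^2$ for $u\le1$. Otherwise Property 4 gives $\operatorname{pr}(\xi\le-10)\ge1/e-0.1>1/4$, and $\frac34e^t+\frac14e^{-10t}\le1$. Hence $\log\int w_N\le10^4t^2N$.

A proposal has norm at most $|x|+2|m|+|\Sigma^{1/2}g|$. All states and first proposals thus have second moments at most $(\kappa PN)^C$. Consider the set $\omega_*+\delta(\mathcal W-\omega_*)$, where $\delta=(\kappa PN)^{-C'}$ and $C'$ is large. Its $w_0$-mass is at least $\delta^{P^2}$, and the expected oscillation of $\log(w_N/w_0)$ on it is at most one. Therefore
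$$E\log\frac{w_N(\omega_*)}{w_0(\omega_*)}\le10^4t^2N+CP^2\log(\kappa PN).\tag{6}$$

**Mismatch increases the weight of $\omega_*$.** Define $M$ and $a$ as in Section S1, using the parameters of iteration $n$. Call the iteration *mismatched* if $\|M\|_F^2+|a|^2>1/4$. The variable $\xi_n(\omega_*)=\ell(x')-\ell(x)$ is given by (1) with $z=g$. Given the past and the first angle $\theta$, its variance is
$$\tfrac12\sin^4\theta\,\|M\|_F^2+\sin^2\theta\,|a-\cos\theta\,My|^2 .$$
At least one of $|a\pm\cos\theta\,My|$ is at least $|a|$. In a mismatched iteration, this variance therefore exceeds $1/32$ for at least a quarter of the angles.

A quadratic polynomial $\xi$ of a Gaussian vector satisfies $E\xi^4\le81(E\xi^2)^2$, by hypercontractivity. The Paley–Zygmund inequality then gives $|\xi_n(\omega_*)|\ge0.1$ with conditional probability at least $c_0=1/1296$, whatever the current state.

The acceptance criterion implies $\sigma_n\xi_n(\omega_*)\ge-\eta_n$. On the event $\eta_n\le\varepsilon$, it follows that
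$$\min\{10\sigma_n\xi_n(\omega_*),1\}\ge1\{|\xi_n(\omega_*)|\ge0.1\}-10\varepsilon .$$
Let $b$ be the expected fraction of mismatched iterations. Since $\eta_n$ is independent of $\xi_n(\omega_*)$, inequality (6) gives
$$t(1-e^{-\varepsilon})(c_0b-10\varepsilon)\le10^4t^2+CP^2\log(\kappa PN)/N .$$
Take $\varepsilon=c_0/200$, then $t$ small, and then $N\ge CP^2\log(\kappa P)$. This gives $b\le0.1$.

In an iteration that is not mismatched, the target in the $y$ coordinates is $\mathcal N(A^{-1}a,A^{-1})$ with $\|A-I\|_F\le1/2$ and $|a|\le1/2$. Proposition 1 applies in these coordinates with $\kappa=2$, $\Lambda=0$ and $D\le2$. Hence $\tau$ is bounded by a universal constant. ∎

## References

- Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains. *Ann. Appl. Probab.* 34.
- Brigati, G. and Pedrotti, F. (2024). Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205.
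- Brown, A. and Rosenthal, J. S. (2024). Upper and lower bounds on the subgeometric convergence of adaptive Markov chain Monte Carlo. arXiv:2411.17084.
- Caracciolo, S., Pelissetto, A. and Sokal, A. D. (1994). A general limitation on Monte Carlo algorithms of Metropolis type. *Phys. Rev. Lett.* 72.
- Carpenter, B. et al. (2017). Stan: a probabilistic programming language. *J. Stat. Softw.* 76.
- Goel, S., Montenegro, R. and Tetali, P. (2006). Mixing time bounds via the spectral profile. *Electron. J. Probab.* 11.
- Haario, H., Saksman, E. and Tamminen, J. (2001). An adaptive Metropolis algorithm. *Bernoulli* 7.
- Hasenpflug, M., Telezhnikov, V. and Rudolf, D. (2025). Reversibility of elliptical slice sampling revisited. *Bernoulli* 31.
- Hird, M., Maire, F. and Negrea, J. (2026). A non-asymptotic analysis for learning and applying a preconditioner in MCMC. arXiv:2602.10714.
- Kook, Y. and Zhang, M. S. (2024). Covariance estimation using Markov chain Monte Carlo. Preprint.
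- Lawler, G. F. and Sokal, A. D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. Amer. Math. Soc.* 309.
- Levin, A. Yu. (1965). On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.* 6.
- Littlestone, N. and Warmuth, M. K. (1994). The weighted majority algorithm. *Inform. Comput.* 108.
- Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4.
- Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.
- Marco, N. and Tokdar, S. T. (2026). Adaptive generalized elliptical slice sampling. arXiv:2605.21659.
- Murray, I., Adams, R. P. and MacKay, D. J. C. (2010). Elliptical slice sampling. *AISTATS*.
- Natarovskii, V., Rudolf, D. and Sprungk, B. (2021). Geometric convergence of elliptical slice sampling. *ICML*.
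- Neal, R. M. (2003). Slice sampling. *Ann. Statist.* 31.
- Nishihara, R., Murray, I. and Adams, R. P. (2014). Parallel MCMC with generalized elliptical slice sampling. *J. Mach. Learn. Res.* 15.
- Roberts, G. O. and Rosenthal, J. S. (2007). Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.* 44.
- Rudolf, D. and Schär, P. (2026). Dimension-independent spectral gap of Gibbsian polar slice sampling. arXiv:2612.33243.
- Schär, P., Habeck, M. and Rudolf, D. (2024). Parallel affine transformation tuning of Markov chain Monte Carlo. *ICML*.
- Teytaud, O. and Gelly, S. (2006). General lower bounds for evolutionary algorithms. *PPSN IX*.
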